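# Sampling determinantal point processes with polylogarithmically many linear solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a determinantal point process (DPP) on $N$ items can be sampled to total variation error $\varepsilon$ by approximately solving $O(\log^4(N/\varepsilon))$ linear systems. For an L-ensemble, the matrix of each system is the kernel plus a positive diagonal matrix. The number of systems depends neither on the condition number nor on the size of the sampled set, and the result also covers nonsymmetric DPPs. For a positive definite kernel with condition number $\kappa$, we obtain an exact sampler that uses $O(\sqrt\kappa\log^5(N\kappa))$ matrix–vector products in expectation. We also prove that $\Omega(\min\{N,\sqrt\kappa\})$ products are necessary. This determines the matrix–vector complexity of DPP sampling up to logarithmic factors. As applications, we sample DPPs with sparse, well-conditioned kernels in nearly linear time, and random spanning trees in nearly linear work and polylogarithmic depth.

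## 1 Introduction

A positive definite matrix $L\in\mathbb R^{N\times N}$ defines two basic probabilistic models. One is the Gaussian with precision matrix $L$. The other is the *determinantal point process* (DPP), which gives a set $S\subseteq[N]$ probability proportional to the principal minor $\det L_S$. DPPs are a standard model of diversity in machine learning [17].

A large matrix is often much cheaper to multiply by than to factor. For Gaussians, the cost of sampling through such products is well understood. If $L$ has condition number $\kappa$, then $O(\sqrt\kappa\log(N/\varepsilon))$ products suffice, and nearly matching lower bounds are known [10, 27].

For DPPs there has been no comparable result. The usual samplers either factor the kernel or decide one item at a time, with a Schur complement for each decision. When the sampled set has size proportional to $N$, both approaches use at least of order $N$ products. *We know of no earlier bound that is subpolynomial in $N$, even for constant $\kappa$.*

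Our sampler updates all items at once. It simulates a sequence of noisy observations of the unknown set. The density of each observation is the determinant of a matrix close to the identity. Logarithmically many auxiliary Gaussian vectors make the coordinates of the observation conditionally independent, and we prove that the resulting Gibbs sampler contracts at a rate independent of $N$.

**Contributions.**

- We reduce DPP sampling to $O(\log^4(N/\varepsilon))$ approximate linear solves (Theorem 3).
- We give an exact sampler that uses $O(\sqrt\kappa\log^5(N\kappa))$ products in expectation (Theorem 4), and a lower bound that matches up to logarithmic factors (Theorem 5).
- We sample random spanning trees, and DPPs with Laplacian kernels, in nearly linear work and polylogarithmic depth (Corollary 9).

**Related Work.** The classical exact samplers use an eigendecomposition [15] or a triangular factorization [22]. For sets of size $r\ll N$ there are faster methods [11, 6], reaching $\widetilde O(Nr^{\omega-1})$ time, where $\omega$ is the matrix multiplication exponent. At $r\asymp N$ this is again the cost of a factorization.

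Markov chain samplers [7] change one or two items per step. Li, Sra and Jegelka [18] implement a step through matrix–vector products. They decide each Metropolis test from bounds on its acceptance ratio, and compute more only when the bounds are inconclusive. Our exact sampler uses a two-stage form of this retrospective test.

The closest earlier results concern parallel sampling [1, 4, 2]. The algorithms of [4, 2] attain polylogarithmic depth by simulating stochastic localization [13, 12, 9], which is also our outer loop. They implement it with polynomially many evaluations of the full vector of marginals, which is the diagonal of a matrix inverse. Our sampler never computes a marginal.

Representing a determinant by several Gaussian fields is Lüscher's multiboson method from lattice field theory [19]. Non-Hermitian versions and Metropolis corrections appear in [8]. We combine this representation with localization and prove a convergence bound for it. To pass from contraction to exact samples, we use coupling from the past [23], bounding chains [16], and a grid move in the manner of Neal [20].

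## 2 Motivating Applications

In each of the following settings, fast linear solvers are already available.

**Kernel DPPs.** The systems we need have matrix $L+D$, with $D$ positive and diagonal. These are the systems of Gaussian process regression with a separate noise level at each point. Any fast solver for that problem therefore gives a fast DPP sampler. For example, if $L$ is sparse or Toeplitz and $\kappa$ is polylogarithmic, sampling takes nearly linear time.

**Nonsymmetric DPPs.** Kernels that satisfy only $L+L^\top\succeq0$ can model attraction between items as well as repulsion [14]. Our reduction applies to them unchanged.

**Volume sampling and spanning trees.** Given $X\in\mathbb R^{N\times r}$ of rank $r$, volume sampling selects $r$ rows with probability proportional to their squared determinant. Here our systems are weighted least squares problems. When $X$ is the incidence matrix of a graph with one column removed, the sample is a random spanning tree and the systems are Laplacian.

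## 3 Background on Determinantal Point Processes

All matrices are real and logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For vectors $t$ and $w$, put $T=\operatorname{diag}(t)$ and $W=\operatorname{diag}(w)$. We identify $S$ with $\sigma\in\{\pm1\}^N$, where $\sigma_i=1$ if and only if $i\in S$. Throughout, $N\ge2$.

A distribution $\mu$ is a DPP with *marginal kernel* $K$ if $\Pr(J\subseteq S)=\det K_J$ for every $J$. Equivalently,
$$\mathbb E\prod_{i\in S}z_i=\det\big(I+(\operatorname{diag}(z)-I)K\big)\qquad\text{for all }z\in\mathbb R^N.\tag{3.1}$$

For $w\in(0,\infty)^N$, let $\mu_w(S)\propto\mu(S)\prod_{i\in S}w_i$. We call $\mu$ *contractive* if every $\mu_w$ is a DPP with a kernel $K_w$ such that
$$M_w:=2K_w-I\qquad\text{satisfies}\qquad\|M_w\|\le1 .$$
A *solve of accuracy* $\xi$ takes $w$ and a vector $v$, and returns a vector within $\xi\|v\|$ of $M_wv$. The next lemma shows that, for the usual DPPs, this amounts to one linear system. Both lemmas of this section are proved in Appendix A.

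**Lemma 1.** *The following distributions are contractive.*

1. *The L-ensemble $\mu(S)\propto\det L_S$, where $L+L^\top\succeq0$. Here $K_w=I-W^{-1/2}(L+W^{-1})^{-1}W^{-1/2}$.*
2. *Any DPP with a symmetric kernel $0\preceq K\preceq I$. Here $K_w=W^{1/2}K(I-K+WK)^{-1}W^{1/2}$.*
3. *Volume sampling from $X$. Here $K_w=W^{1/2}X(X^\top WX)^{-1}X^\top W^{1/2}$.*

Fix $0<\eta<1$ and let $\mathcal B=[-\eta,\eta]^N$. An *observation* of $\sigma$ is a random vector $t\in\mathcal B$ whose coordinates are independent given $\sigma$, with densities $(1+\sigma_it_i)/(2\eta)$.

**Lemma 2.** *If $\sigma\sim\mu_w$ and $M=M_w$, then an observation of $\sigma$ has density*
$$\pi(t)=(2\eta)^{-N}\det(I+TM),\qquad t\in\mathcal B.\tag{3.2}$$
*Given $t$, the law of $\sigma$ is $\mu_{w'}$, where $w'_i=w_i(1+t_i)/(1-t_i)$.*

We can therefore generate repeated observations of one hidden sample without knowing that sample: draw $t$ from (3.2), update $w$, and repeat. After enough observations, the weights reveal $\sigma$.

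We count operations in real arithmetic. Drawing a uniform or normal variable, taking an integer part, and evaluating an elementary function, the normal distribution function or its inverse each have unit cost.

## 4 Main Theoretical Results

We first state the complexity bounds, and then the convergence result behind them. The algorithms are in Section 5, and the proofs are in Appendices B–D.

### 4.1 Upper Bounds

**Theorem 3 (Sampling by linear solves).** *Let $\mu$ be contractive and $0<\varepsilon\le1/2$. One can sample from $\mu$ to total variation error $\varepsilon$ using*
$$O\big(\log^4(N/\varepsilon)\big)$$
*solves of accuracy $(\varepsilon/N)^{O(1)}$. The rest of the computation takes $O(N\log^4(N/\varepsilon))$ operations and has depth $O(\log^4(N/\varepsilon))$. All weights used satisfy $|\log w_i|=O(\log^{3/2}(N/\varepsilon))$.*

Given bounds on the spectrum, the sampling error can be removed, although the solves remain approximate.

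**Theorem 4 (Exact sampling).** *Let $L$ be symmetric with $aI\preceq L\preceq\kappa aI$, where $a>0$ and $\kappa$ are known. There is an algorithm whose output has exactly the law $\mu(S)\propto\det L_S$. In expectation it uses*
$$O\big(\sqrt\kappa\,\log^5(N\kappa)\big)$$
*products with $L$, and $O(N\sqrt\kappa\log^5(N\kappa))$ other operations.*

### 4.2 Lower Bound

**Theorem 5.** *Let $N\ge3$ and $\kappa\ge576$. Suppose a randomized algorithm accesses $L$ through adaptive matrix–vector products, and samples its L-ensemble to total variation error $1/8$ whenever $\kappa^{-1/2}I\preceq L\preceq\kappa^{1/2}I$. Then it needs $\Omega(\min\{N,\sqrt\kappa\})$ products in the worst case. The same bound holds for the worst-case expected number of products of an exact sampler.*

Since $N$ products reveal $L$, Theorems 4 and 5 show that the complexity is $\min\{N,\sqrt\kappa\}$ up to a factor $O(\log^5N)$.

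### 4.3 Convergence of a Gibbs Sweep

By Lemma 2, the main task is to sample from (3.2) when $\|M\|\le1$. Let $\Lambda\ge\max\{\log N,\Lambda_0\}$ be an integer, where $\Lambda_0$ is a sufficiently large absolute integer constant. Set
$$\delta=e^{-\Lambda},\qquad k=6\Lambda,\qquad R=5\sqrt k,\qquad \eta=\frac1{8R},\qquad m=\frac{324\Lambda}{\eta^2}.\tag{4.1}$$
Then $N\le1/\delta$, $\eta^k\le\delta^6$ and $m=O(\Lambda^2)$.

Let $\mathcal V$ be the space of $N\times k$ matrices whose rows sum to zero. Let $P$ be the cyclic permutation matrix for which column $j$ of $GP$ is column $j-1$ of $G$, with indices modulo $k$. For $t\in\mathcal B$, define
$$\mathcal A_t:\mathcal V\to\mathcal V,\qquad \mathcal A_tG=G+TMGP .$$
This operator is within $\eta$ of the identity, so $\|\mathcal A_t^{-1}\|\le(1-\eta)^{-1}$.

**Lemma 6 (Gaussian representation).** *Give $(t,G)\in\mathcal B\times\mathcal V$ the density proportional to $\exp(-\frac12\|\mathcal A_tG\|_F^2)$.*

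1. *The marginal density of $t$ is proportional to $\pi(t)/q(t)$, where $q(t)=\det(I-(-TM)^k)>0$. Moreover, $q(t')/q(t)\ge1-2\delta^5$ for all $t,t'\in\mathcal B$.*
2. *Given $t$, the matrix $G$ has the law of $\mathcal A_t^{-1}Z$, where $Z$ is standard Gaussian on $\mathcal V$.*
3. *Given $G$, the coordinates of $t$ are independent. If $g_i$ and $h_i$ are the rows of $G$ and $H=MGP$, then $t_i$ has density proportional to $\exp(-\frac12\|g_i+sh_i\|^2)$ at $s\in[-\eta,\eta]$.*

Write $Q(u;g,h)$ for the $u$-quantile of the density in part 3. Given $Z\in\mathcal V$ and $u\in(0,1)^N$, a Gibbs sweep is the map $F:\mathcal B\to\mathcal B$ defined by
$$G(t)=\mathcal A_t^{-1}Z,\qquad H(t)=MG(t)P,\qquad F(t)_i=Q\big(u_i;g_i(t),h_i(t)\big).\tag{4.2}$$

The next theorem shows that a condition checked at one point forces contraction from every point.

**Theorem 7 (Contraction).** *Fix $Z$, $u$ and $\hat t\in\mathcal B$. Let $\hat G$ and $\hat H$ be within Frobenius distance $\zeta\le1$ of $G(\hat t)$ and $H(\hat t)$, respectively. Suppose all their rows have norm at most $R$, and put $\hat t'_i=Q(u_i;\hat g_i,\hat h_i)$. Then*
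$$\|F(t)-\hat t'\|\le\tfrac12\|t-\hat t\|+\zeta\qquad\text{for every }t\in\mathcal B .$$

## 5 Algorithmic Results and Applications

### 5.1 Drawing One Observation

We define a random map $\Phi$ that preserves $\pi$ exactly. With high probability this map is constant, and its value can be found cheaply.

Partition $[-\eta,\eta]$ into intervals of equal length $\tau\in[\delta^3/2,\delta^3]$. This partitions $\mathcal B$ into cubes. Let $c(t)$ be the lowest corner of the cube containing $t$. Draw the following independently:

- standard Gaussians $Z^{(1)},\dots,Z^{(2k)}$ on $\mathcal V$;
- uniform vectors $u^{(0)},\dots,u^{(2k)}$ in $(0,1)^N$;
- uniform numbers $U_0,\dots,U_{2k}$ in $(0,1)$.

Let $F_l$ be the sweep (4.2) with $Z^{(l)}$ and $u^{(l)}$. The map $\Phi$ acts on $t$ in two stages.

1. For $l=1,\dots,2k$, replace $t$ by $F_l(t)$ if $U_l\le q(F_l(t))/q(t)$.
2. Replace $t$ by $t'=c(t)+\tau u^{(0)}$ if $U_0\le\pi(t')/\pi(t)$.

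To approximate a sweep at $\hat t$, let $Z_j$ denote column $j$ of $Z$, modulo $k$. Start from $x_0=0$ and run
$$y_j\approx Mx_{j-1},\qquad x_j=Z_j-\hat Ty_j,\qquad j=1,\dots,2k,\tag{5.1}$$
where each $y_j$ comes from a solve of accuracy $\delta^6$. Put $\hat G=[x_{k+1},\dots,x_{2k}]$ and $\hat H=[y_{k+1},\dots,y_{2k}]$.

> **Algorithm 1: Observe$(M)$**
>
> 1. Set $\hat t=0$.
> 2. For $l=1,\dots,2k$:
>    - Compute $\hat G$ and $\hat H$ by (5.1), with $Z=Z^{(l)}$.
>    - If a row of $Z$, $\hat G$ or $\hat H$ has norm above $R$, return *undecided*.
>    - Set $\hat t_i=Q(u^{(l)}_i;\hat g_i,\hat h_i)$ for all $i$.
> 3. If some $U_l$, $0\le l\le 2k$, exceeds $1-2\delta^2$, return *undecided*.
> 4. If some $\hat t_i$ is within $3\delta^5$ of an endpoint of its interval, return *undecided*.
> 5. Return $c(\hat t)+\tau u^{(0)}$.

**Theorem 8.** *If $t_0\sim\pi$ is independent of $\Phi$, then $\Phi(t_0)\sim\pi$. Algorithm 1 uses at most $4k^2$ solves and is undecided with probability at most $26\delta$. Whenever it returns a vector, that vector equals $\Phi(t)$ for every $t\in\mathcal B$.*

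### 5.2 The DPP Sampler

> **Algorithm 2: Sample$(\mu)$**
>
> 1. Set $w=(1,\dots,1)$.
> 2. Repeat $m$ times:
>    - Let $t=\text{Observe}(M_w)$. If it is undecided, stop and return an arbitrary set.
>    - Multiply each $w_i$ by $(1+t_i)/(1-t_i)$.
> 3. Return $\{i:w_i>1\}$.

This is the sampler of Theorem 3. The exact sampler differs in two places. When a call is undecided, it draws $t_0\sim\pi$ and evaluates $\Phi(t_0)$ by dense linear algebra, with the same $\Phi$. It also replaces the last line by an exact draw from $\mu_w$, which can almost always be decided from bounds alone. Appendix C gives the details.

### 5.3 Spanning Trees and Laplacian Kernels

**Corollary 9.** *Let $\Gamma\ge1$.*

1. *Let $(V,E)$ be a connected graph with edge weights in $[1,\Gamma]$. Give each spanning tree probability proportional to the product of its weights. This law can be sampled to error $\varepsilon$ in work $|E|\operatorname{polylog}(|E|\Gamma/\varepsilon)$ and depth $\operatorname{polylog}(|E|\Gamma/\varepsilon)$.*
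2. *Let $L$ be a graph Laplacian plus a nonnegative diagonal matrix, with $\|L\|\le\Gamma$. Its L-ensemble can be sampled to error $\varepsilon$ in work $(N+\operatorname{nnz}L)\operatorname{polylog}(N\Gamma/\varepsilon)$ and depth $\operatorname{polylog}(N\Gamma/\varepsilon)$.*

For spanning trees, sequential samplers with almost linear [25] and nearly linear [5] running time are known. So are samplers with polylogarithmic depth and polynomial work [3, 2]. To our knowledge, nearly linear work and polylogarithmic depth had not been achieved together.

### 5.4 Numerical Details

Errors of the linear solver do not accumulate from one observation to the next. Theorem 7 absorbs them, and the grid move then removes them. The constants in (4.1) are chosen for short proofs and are too large for direct practical use. We report no experiments and do not analyze bit complexity.

## 6 Conclusion

Up to logarithmic factors, sampling a DPP costs no more than solving a diagonally shifted system in its kernel. Its matrix–vector complexity has the same dependence $\min\{N,\sqrt\kappa\}$ as Gaussian sampling. The optimal power of the logarithm remains open. So does the extension to DPPs conditioned on their size, which in general are not determinantal.

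## A Further Background on Determinantal Point Processes

**Proof of Lemma 1.** (1) The law $\mu_w$ is the L-ensemble of $L_w=W^{1/2}LW^{1/2}$. Its generating function is $\det(I+\operatorname{diag}(z)L_w)/\det(I+L_w)$. This equals (3.1) with $K_w=I-(I+L_w)^{-1}$, which is the stated kernel. Hence $M_w=(L_w-I)(L_w+I)^{-1}$. This matrix has norm at most one because
$$\|(L_w+I)x\|^2-\|(L_w-I)x\|^2=4x^\top L_wx\ge0 .$$

(2) Put $Y=W^{1/2}K^{1/2}$ and $C=I-K+Y^\top Y\succ0$. By (3.1) and the identity $\det(I+AB)=\det(I+BA)$, the generating function of $\mu_w$ is
$$\frac{\det\big(C+Y^\top(\operatorname{diag}(z)-I)Y\big)}{\det C}=\det\big(I+(\operatorname{diag}(z)-I)YC^{-1}Y^\top\big).$$
So $K_w=YC^{-1}Y^\top$. Since $C\succeq Y^\top Y$, we have $0\preceq K_w\preceq I$. The stated formula follows from $CK^{1/2}=K^{1/2}(I-K+WK)$.

(3) Volume sampling is the DPP whose kernel is the orthogonal projection onto the column space [15], and $\mu_w$ is volume sampling from $W^{1/2}X$. ∎

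**Proof of Lemma 2.** Put $z_i=(1+t_i)/(1-t_i)$. Then
$$\prod_i(1+\sigma_it_i)=\prod_i(1-t_i)\prod_{i\in S}z_i .$$
Bayes' rule gives the conditional law. By (3.1), the expectation of this product is $\det(I-T+2TK_w)=\det(I+TM)$. ∎

## B Proofs for the Gibbs Sweep

**Proof of Lemma 6.** On vectors with zero sum, the eigenvalues of $P$ are the $k$-th roots of unity other than $1$. Also, $\prod_{z^k=1}(1+z\lambda)=1-(-\lambda)^k$. Applying this to each eigenvalue $\lambda$ of $TM$ gives
$$\det\mathcal A_t=\prod_{z^k=1,\ z\ne1}\det(I+zTM)=\frac{q(t)}{\det(I+TM)} .$$
Both determinants on the right are positive, since $\|TM\|<1$. The substitution $Z=\mathcal A_tG$ now gives part 2 and the marginal in part 1.

The singular values of $I-(-TM)^k$ lie in $[1-\delta^6,1+\delta^6]$. Therefore $q(t')/q(t)\ge(1-2\delta^6)^N\ge1-2\delta^5$.

Part 3 follows from $\|\mathcal A_tG\|_F^2=\sum_i\|g_i+t_ih_i\|^2$, because $H=MGP$ does not involve $t$. ∎

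For the contraction we need a Lipschitz bound on the quantile. It restricts only one of the two pairs being compared.

**Lemma 10.** *Let $\|g\|,\|h\|\le R$, let $g',h'$ be arbitrary, and put $e=\|g-g'\|+\|h-h'\|$. Then, for all $u\in(0,1)$,*
$$|Q(u;g',h')-Q(u;g,h)|\le\frac e{8R}.$$

*Proof.* If $e>R$, the left side is at most $2\eta=1/(4R)\le e/(8R)$. So assume $e\le R$.

Put $V(s)=\frac12\|g+sh\|^2$ and $D(s)=\frac12\|g'+sh'\|^2-V(s)$. We have
$$|\langle g',h'\rangle-\langle g,h\rangle|\le Re+e^2/4\le\tfrac54Re,\qquad\big|\|h'\|^2-\|h\|^2\big|\le3Re .$$
Hence the oscillation of $D$ on $[-\eta,\eta]$ satisfies
$$\operatorname{osc}D\le\tfrac52\eta Re+\tfrac32\eta^2Re\le3\eta Re .$$

For $\theta\in[0,1]$, let $p_\theta\propto e^{-V-\theta D}$ on $[-\eta,\eta]$, and let $Q_\theta$ be its $u$-quantile. Differentiating $\int_{-\eta}^{Q_\theta}p_\theta=u$ gives
$$p_\theta(Q_\theta)\,\partial_\theta Q_\theta=\operatorname{Cov}_{s\sim p_\theta}\big(\mathbf 1\{s\le Q_\theta\},D(s)\big).$$
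The covariance is at most $u(1-u)\operatorname{osc}D$ in absolute value.

The function $V+\theta D$ is convex, so $p_\theta$ is unimodal. Thus $p_\theta\le p_\theta(Q_\theta)$ throughout one of the two sides of $Q_\theta$, which gives $\min\{u,1-u\}\le2\eta\,p_\theta(Q_\theta)$. It follows that
$$|\partial_\theta Q_\theta|\le2\eta\operatorname{osc}D\le6\eta^2Re\le\frac e{8R}.$$
Integrating over $\theta$ proves the lemma. ∎

**Proof of Theorem 7.** Since $\mathcal A_tG(\hat t)=Z+(T-\hat T)H(\hat t)$, we have
$$G(\hat t)-G(t)=\mathcal A_t^{-1}\big[(T-\hat T)H(\hat t)\big].$$
The rows of $H(\hat t)$ have norm at most $R+1$. Therefore
$$\|H(t)-H(\hat t)\|_F\le\|G(t)-G(\hat t)\|_F\le\frac{R+1}{1-\eta}\|t-\hat t\|\le2R\|t-\hat t\| .$$
Put $e_i=\|g_i(t)-\hat g_i\|+\|h_i(t)-\hat h_i\|$. The triangle inequality gives $\|e\|\le4R\|t-\hat t\|+2\zeta$. By Lemma 10, $\|F(t)-\hat t'\|\le\|e\|/(8R)$, which proves the claim. ∎

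Next we bound the error of the approximate sweep.

**Lemma 11.** *If the rows of $Z$ have norm at most $R$, then the matrices $\hat G,\hat H$ from (5.1) are within Frobenius distance $\delta^5$ of $G(\hat t),H(\hat t)$.*

*Proof.* Put $\xi=\delta^6$ and $\beta=\|Z\|_F\le R\sqrt N$. The columns of $G(\hat t)$ and $H(\hat t)$ satisfy
$$H_j=MG_{j-1},\qquad G_j=Z_j-\hat TH_j,\qquad\|G_j\|\le2\beta .$$
Since $\|x_j\|\le\beta+2\eta\|x_{j-1}\|$, induction gives $\|x_j\|\le2\beta$.

Let $d_j=\|x_j-G_j\|$. Then $d_0\le2\beta$, and
$$\|y_j-H_j\|\le d_{j-1}+2\xi\beta,\qquad d_j\le\eta(d_{j-1}+2\xi\beta).$$
By induction, $d_j\le2\beta\eta^j+\xi\beta$. As $\eta^k\le\xi$, every column of $\hat G$ and $\hat H$ has error at most $5\xi\beta$. Each Frobenius error is then at most $5\sqrt k\,\xi\beta\le R^2\sqrt N\delta^6\le\delta^5$. ∎

**Proof of Theorem 8.** *Invariance.* By Lemma 6, $F_l$ is the marginal chain of a two-block Gibbs sampler. It is therefore reversible for the density proportional to $\pi/q$. Accepting its proposal $t'$ with probability $\min\{1,q(t')/q(t)\}$ makes it reversible for $\pi$. The last step of $\Phi$ is a Metropolis step for $\pi$ with a symmetric proposal. Hence $\Phi$ preserves $\pi$.

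*Correctness.* Suppose the algorithm returns a vector, and fix any starting point $t\in\mathcal B$. Every $U_l$ is at most $1-2\delta^2$, so by Lemma 6 the map $\Phi$ accepts all $2k$ sweeps.

By Lemma 11, Theorem 7 applies to every sweep with $\zeta=\delta^5$. After the last sweep, the trajectory of $t$ is therefore within
$$2^{-2k}\sqrt N+2\delta^5\le3\delta^5$$
of $\hat t$. By the check in step 4, it lies in the same cube as $\hat t$. So the last proposal is the returned vector.

It remains to check that this proposal is accepted. We have
$$|\partial_i\log\pi|=\big|[M(I+TM)^{-1}]_{ii}\big|\le2 .$$
The acceptance ratio within a cube is thus at least $e^{-2N\tau}\ge1-2\delta^2\ge U_0$.

*Probability of being undecided.* In each sweep, $Z$ is independent of the current $\hat t$. Given $\hat t$, each row of $Z$, $G(\hat t)$ and $H(\hat t)$ is a centered Gaussian vector in $\mathbb R^k$ with covariance at most $4I$. By Gaussian concentration, its norm exceeds $4\sqrt k$ with probability at most $e^{-k/2}=\delta^3$. If no row exceeds this value, Lemma 11 shows that the row check passes. So step 2 is undecided with probability at most $6kN\delta^3\le\delta$.

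Step 3 is undecided with probability at most $2(2k+1)\delta^2\le\delta$.

For step 4, condition on the matrices $\hat G,\hat H$ of the last sweep, and suppose they passed the row check. The log-density of the final $\hat t_i$ is then $2R^2$-Lipschitz. Its density varies by a factor of at most $e^{2R^2\tau}\le2$ on each interval. Hence $\hat t_i$ is within $3\delta^5$ of an endpoint with probability at most $12\delta^5/\tau\le24\delta^2$. A union bound over $i$ gives $24\delta$.

The three bounds sum to $26\delta$. Finally, there are $2k$ sweeps with $2k$ solves each. ∎

## C Proofs of the Upper Bounds

Define the *ideal process* to be the loop of Algorithm 2 with every call replaced by $\Phi(t_0)$, where $t_0\sim\pi$ is drawn afresh. By Theorem 8 and Lemma 2, its $m$ vectors have the joint law of $m$ conditionally independent observations of one $\sigma\sim\mu$. We define such a $\sigma$ on the same probability space. Given the observations, its law is $\mu_w$, where $w$ is the final weight vector.

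**Lemma 12.** *In the ideal process, with probability at least $1-\delta$, we have $\sigma_i\log w_i\ge108\Lambda$ for all $i$.*

*Proof.* Let $f(s)=\log\frac{1+s}{1-s}$. This function is odd. On $[-\eta,\eta]$ it satisfies $|f(s)|\le3\eta$ and $sf(s)\ge2s^2$. Given $\sigma$, the quantity $\sigma_i\log w_i$ is therefore a sum of $m$ independent terms in $[-3\eta,3\eta]$, each with mean
$$\frac1{2\eta}\int_{-\eta}^\eta sf(s)\,ds\ge\frac{2\eta^2}3 .$$
By Hoeffding's inequality, the sum is below $m\eta^2/3=108\Lambda$ with probability at most $e^{-m\eta^2/162}=\delta^2$. A union bound over $i$ finishes the proof. ∎

**Proof of Theorem 3.** Take $\Lambda=\lceil2\log(N/\varepsilon)\rceil+\Lambda_0$. Run Algorithm 2 and the ideal process with the same randomness. By Theorem 8, they agree unless some call is undecided, which has probability at most $26m\delta$. By Lemma 12, the output then equals the set encoded by $\sigma$, except with total probability $(26m+1)\delta\le e^{-\Lambda/2}\le\varepsilon$.

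There are at most $4k^2m=O(\Lambda^4)$ solves. Apart from its solves, each of the $2km$ sweeps takes $O(Nk)$ operations and has depth $O(k+\log N)$. Finally, $|\log w_i|\le3\eta m=O(\Lambda^{3/2})$. ∎

**Proof of Theorem 4.** Take $\Lambda=\lceil4\log(N\kappa)\rceil+\Lambda_0$. We use the standard sequential sampler, which draws $\sigma_1,\dots,\sigma_N$ in turn from their conditional laws. Given an explicit kernel, it takes $O(N^3)$ operations [22].

*Solves.* Let $A=I+W^{1/2}LW^{1/2}$ and $x=A^{-1}v$, so that $M_wv=v-2x$. The diagonal matrix $D=I+aW$ satisfies $D\preceq A\preceq\kappa D$. After $j$ steps from zero, conjugate gradients preconditioned by $D$ returns $\hat x$ with [24]
$$\|\hat x-x\|_A\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^j\|x\|_A ,$$
where $\|x\|_A^2=x^\top Ax$. Since $A\succeq I$,
$$\|\hat x-x\|\le\|\hat x-x\|_A\qquad\text{and}\qquad\|x\|_A\le\|v\| .\tag{C.1}$$
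So a solve of accuracy $\delta^6$ costs $O(\sqrt\kappa\Lambda)$ products and $O(N\sqrt\kappa\Lambda)$ other operations, whatever $w$ is.

*Undecided calls.* When Algorithm 1 is undecided, read $L$ with $N$ products. Draw $t_0\sim\pi$ by observing a fresh sample of $\mu_w$ from the sequential sampler. Then evaluate $\Phi(t_0)$ by direct linear algebra, keeping the randomness of $\Phi$. This takes $O(N^3\Lambda^4)$ operations.

When Algorithm 1 returns a vector, that vector is $\Phi(t_0)$ for every possible $t_0$. The modified loop therefore has exactly the law of the ideal process.

*The last step.* An exact draw from the final $\mu_w$ has unconditional law $\mu$. To make this draw, let $\hat\sigma_i=1$ if $aw_i\ge1$, and $\hat\sigma_i=-1$ otherwise. Run the sequential sampler with fresh uniform variables $U'_i$. It assigns coordinate $i$ the value $\hat\sigma_i$ if and only if $U'_i$ is at most the conditional probability of that value.

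Under $\mu_w$, given that the other selected items form the set $J$, the odds of selecting $i$ are
$$w_i\big(L_{ii}-L_{iJ}L_J^{-1}L_{Ji}\big)\in[aw_i,\kappa aw_i].\tag{C.2}$$
Suppose that $|\log(aw_i)|\ge3\Lambda$ for all $i$. Then every conditional probability used by the sampler is at least $1-\kappa\delta^3\ge1-\delta^2$. If also $U'_i\le1-\delta^2$ for all $i$, its output is $\hat\sigma$, which we return with no further computation. In all other cases, we read $L$ and run the sampler in full with these $U'_i$.

We bound the probability of the full run. Applying (C.2) with unit weights shows that the hidden sample satisfies
$$\Pr(\sigma_i\log a<-3\Lambda)\le\kappa\delta^3\le\delta^2 .$$
Together with Lemma 12, this gives $|\log(aw_i)|\ge3\Lambda$ for all $i$, with probability at least $1-2\delta$. The condition on the $U'_i$ fails with probability at most $\delta$. So the full run has probability at most $3\delta$.

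*Total cost.* The expected cost of all dense computations, including the products used to read $L$, is $O(m\delta N^3\Lambda^4)$. This is $O(1)$, because $N^3\le e^{3\Lambda/4}$. The $O(\Lambda^4)$ solves give the stated bounds. ∎

**Proof of Corollary 9.** We use the following result of Peng and Spielman [21]. Let $A$ be a positive definite, diagonally dominant matrix of order $n$ with nonpositive off-diagonal entries and condition number at most $\kappa'$. With probability at least $1/2$, their algorithm solves $Ax=b$ to error $\|\hat x-x\|_A\le\xi\|x\|_A$. It takes work $\operatorname{nnz}(A)\operatorname{polylog}(n\kappa'/\xi)$ and depth $\operatorname{polylog}(n\kappa'/\xi)$.

Run it $O(\Lambda)$ times and keep the candidate that minimizes $\hat x^\top A\hat x-2b^\top\hat x$. This candidate has the smallest error in $A$-norm. All solves then succeed with probability at least $1-\varepsilon/2$, and we apply Theorem 3 with error $\varepsilon/2$.

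For part 1, let $X$ be the signed incidence matrix with one column removed and each row scaled by the square root of its edge weight. By the matrix-tree theorem, volume sampling from $X$ is the required law. Put $Y=W^{1/2}X$, $A=Y^\top Y$ and $b=Y^\top v$. Then
$$K_wv=Yx,\qquad\|Y\hat x-Yx\|=\|\hat x-x\|_A,\qquad\|x\|_A\le\|v\| .$$
So $2Y\hat x-v$ is a solve of accuracy $2\xi$.

For part 2, use $A=L+W^{-1}$. Relative error in the energy norm is unchanged by diagonal rescaling, so (C.1) again gives a solve of accuracy $2\xi$.

In both cases, the bound on the weights in Theorem 3 gives $\log\kappa'=O(\log(N\Gamma)+\Lambda^{3/2})$, with $N=|E|$ in part 1. ∎

## D Proof of the Lower Bound

We show that one sample reveals the rank of a hidden projection. The bound for finding that rank uses rotational invariance, as is common for matrix–vector queries [26, 10].

**Proof of Theorem 5.** Let $n=2r+1$ be the largest odd integer not exceeding $\min\{N,\sqrt\kappa/8\}$. Then $r\ge1$ and $r=\Omega(\min\{N,\sqrt\kappa\})$. Let $\Pi$ be a uniformly random orthogonal projection of rank $\rho\in\{r,r+1\}$ in $\mathbb R^n$, and put
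$$L=\big(\kappa^{1/2}\Pi+\kappa^{-1/2}(I-\Pi)\big)\oplus I_{N-n}.$$
A product with $L$ can be simulated by one product with $\Pi$.

By (3.1), $|S\cap[n]|$ is distributed as a sum of independent Bernoulli variables. Their means are $\lambda/(1+\lambda)$, where $\lambda$ runs over the eigenvalues of the first block. Hence $|S\cap[n]|=\rho$ with probability at least $1-n/\sqrt\kappa\ge7/8$. A sampler with error $1/8$ therefore identifies $\rho$ with probability at least $3/4$ under either hypothesis. So the two laws of its transcript are at total variation distance at least $1/2$.

Suppose that the sampler makes at most $r/4$ queries, and fix its random seed. The span $E_j$ of the first $j$ queries and answers is invariant under $\Pi$, and the action of $\Pi$ on it is known. We may thus assume that the next query $v$ is a unit vector in $E_j^\perp$.

By induction and rotational invariance, $\dim E_j=2j$ almost surely, and given the transcript, the restriction of $\Pi$ to $E_j^\perp$ is a uniformly random projection of rank $\rho-j$. The next answer is
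$$\Pi v=\beta v+\sqrt{\beta(1-\beta)}\,v',\qquad\beta\sim\operatorname{Beta}\Big(\frac{\rho-j}2,\frac{n-\rho-j}2\Big),$$
where $v'$ is an independent uniform unit vector orthogonal to $E_j$ and $v$.

Only the law of $\beta$ depends on $\rho$. With $\alpha=(r-j)/2$, the two laws are $\operatorname{Beta}(\alpha,\alpha+\frac12)$ and $\operatorname{Beta}(\alpha+\frac12,\alpha)$. In terms of the digamma function $\psi$, their Kullback–Leibler divergence is
$$\tfrac12\big(\psi(\alpha+\tfrac12)-\psi(\alpha)\big)\le\tfrac12\big(\psi(\alpha+1)-\psi(\alpha)\big)=\frac1{r-j}.$$
By the chain rule, the divergence between the transcripts is at most $(r/4)/(3r/4)=1/3$. Pinsker's inequality bounds their total variation distance by $\sqrt{1/6}<1/2$. This holds for every seed, which is a contradiction.

Finally, suppose an exact sampler makes at most $s$ queries in expectation on every input. Stop it if it is about to exceed $8s$ queries. By Markov's inequality, the stopped sampler has error at most $1/8$. Hence $8s>r/4$. ∎
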